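# Second-Order Statistics Identify Generic Convolutive Mixtures of up to $M^2-1$ Spectrally Diverse Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many stationary sources can be blindly identified in a convolutive mixture from the second-order statistics of $M\ge2$ sensors. Classical guarantees require no more sources than sensors. We show that the limit is $M^2-1$. Consider a generic real FIR channel of order $L\ge1$, driven by $R\le M^2-1$ uncorrelated sources whose unknown autocovariances satisfy an explicit rank condition. Then finitely many covariance matrices determine the filters up to permutation and constant gains, among all models with at most $R$ sources and order at most $L$. The condition holds, for example, for autoregressive sources of sufficiently high order without common poles. For $L\ge2$, the filters are computed from exact covariances by linear algebra in polynomial time. Conversely, a generic mixture of $R\ge M^2$ sources with generic smooth positive spectra is not identifiable. We also show that a cumulant spectrum of order $K\le L+1$ identifies generic mixtures of up to $M^K-1$ independent sources whose polyspectra are linearly independent over the polynomials.

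*Keywords:* Blind source separation, convolutive mixture, underdetermined mixture, second-order statistics, subspace method, identifiability.

## 1. Introduction

We study blind source separation (BSS) for the convolutive model

$$\mathbf x[t]=\sum_{r=1}^R\sum_{\ell=0}^L\mathbf a_r[\ell]\,s_r[t-\ell]+\mathbf n[t]. \tag{1}$$

Here $\mathbf x[t]\in\mathbb R^M$ collects the outputs of $M\ge2$ sensors. The sources $s_r$ are real, zero-mean, stationary and mutually uncorrelated, with unknown spectral densities. Each $\mathbf a_r$ is a finite impulse response (FIR) filter of order $L\ge1$, and $\mathbf n$ is stationary noise uncorrelated with the sources. We call $(\mathbf a_1,\dots,\mathbf a_R)$ the *channel*. Two channels are *equivalent* if they differ by a permutation and by nonzero constant gains.

How large can $R$ be if the channel is to be determined, up to equivalence, from second-order (SO) statistics? For Gaussian signals this is the entire identifiability question. For instantaneous mixtures, tensor decompositions have shown that SO statistics can handle far more sources than sensors. For convolutive mixtures of stationary sources, we know of no earlier SO guarantee with $R>M$.

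### 1.1. Related Works

Le et al. [1] proposed two tensor methods. TenSOFO couples SO and fourth-order statistics and applies to underdetermined instantaneous mixtures. TCBSS treats (1) through a block term decomposition of stacked covariance matrices. Its uniqueness guarantee needs $ML'\ge R(L+L')$ for a stacking factor $L'$, which forces $R<M$, and it leaves a block-diagonal ambiguity.

Subspace methods also require $R<M$ [2–4]. The standard identifiability theorem for colored inputs [5, 6] assumes distinct source spectra and an irreducible channel, that is, a transfer matrix of full column rank at every $z\neq0$. A generic channel is irreducible only if $R<M$. Systems with two inputs and two outputs have been studied separately, e.g., in [7].

Underdetermined results rely on other assumptions. For real instantaneous mixtures, SO identification is generically unique for $R\le\binom M2$, given enough lags [8, 9]. Spurious real rank-one solutions appear for $R>\binom M2+1$ [10]. For quasi-stationary sources, Khatri–Rao and tensor methods exploit changes of power over time [11, 12]. In the convolutive case they work frequency by frequency and must then align permutations. Higher-order methods such as [13] assume non-Gaussian i.i.d. inputs. None of these covers stationary Gaussian sources in (1), for which each frequency supplies only one covariance matrix.

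### 1.2. Main Contributions

Our first result is that generic channels with $R\le M^2-1$ sources are identifiable from finitely many covariance matrices, under a rank condition on the source autocovariances (Theorem 1). Two sensors can thus identify three sources, and eight sensors can identify 63. The competing models may have arbitrary source spectra, and no filtering ambiguity remains. For $L\ge2$, an algebraic algorithm covers the whole range.

The idea is to regard the covariance sequence as the output of a second FIR system. This system has $M^2$ outputs, its inputs are the source autocovariances, and the lag plays the role of time. We apply the subspace principle of [2, 3] to it and finish with the rank-one detection device of [14]. The main difficulty is that the second system is highly structured. For $R>M(M+1)/2$ it is never irreducible, since its values at $z=\pm1$ are symmetric matrices. We remove this defect by working in the variable $z+z^{-1}$.

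Our second result is that the bound is sharp. With $R\ge M^2$, generic channels driven by generic smooth positive spectra are not identifiable (Theorem 2). Our source condition is stronger than the distinctness required in [5], and Proposition 5 shows that some strengthening is unavoidable.

Our third result extends the uniqueness statement to $M^K-1$ sources for statistics of order $K\le L+1$, under an independence condition on the source polyspectra (Theorem 3).

All results concern exact statistics. They identify the channel and do not claim exact recovery of the source waveforms.

### 1.3. Paper Organization

Section 2 collects the preliminaries. Section 3 presents the method and its guarantee, and Section 4 gives the limits. Section 5 treats higher-order statistics, and Section 6 concludes. The three theorems are proved in the appendices.

## 2. Preliminaries

### 2.1. Notations and Operations

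A finite sequence $p[k]$ is identified with the Laurent polynomial $p(z)=\sum_kp[k]z^{-k}$. Its degree is at most $d$ if $p[k]=0$ for $|k|>d$. Convolution is denoted by $*$, and

$$w=z+z^{-1},\qquad \varepsilon=z-z^{-1}.$$

Every Laurent polynomial of degree at most $d$ is uniquely $p^+(w)+\varepsilon p^-(w)$, with $\deg p^+\le d$ and $\deg p^-\le d-1$. We use three real spaces of Laurent polynomials of degree at most $d$:

- $\mathbb H_d$ consists of the $M\times M$ matrices with $\mathbf P(1/z)^\top=\mathbf P(z)$.
- $\mathbb G_d$ consists of the $M\times M$ matrices with $\mathbf G(1/z)^\top=-\mathbf G(z)$.
- $\mathbb O_d$ consists of the scalars with $g(1/z)=-g(z)$. It has the basis $\varepsilon,\varepsilon w,\dots,\varepsilon w^{d-1}$.

Splitting $\mathbf P\in\mathbb H_L$ and $\mathbf G\in\mathbb G_d$ into symmetric and skew parts gives

$$\mathbf P=\mathbf P^{s}(w)+\varepsilon\mathbf P^{a}(w),\qquad \mathbf G=\varepsilon\mathbf G^{s}(w)+\mathbf G^{a}(w). \tag{2}$$

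The four polynomial matrices are arbitrary, subject to their symmetry and to the degree bounds $L$, $L-1$, $d-1$ and $d$, respectively.

Let $\mathbf v(\mathbf P)\in\mathbb R[w]^{M^2}$ list the *symmetric coordinates* $P^s_{ij}$, $i\le j$, and the *skew coordinates* $P^a_{ij}$, $i<j$. Let $\mathbf u(\mathbf G)$ list $G^s_{ii}$, $2G^s_{ij}$ and $-2G^a_{ij}$ in the same order. Then

$$\operatorname{tr}(\mathbf G\mathbf P)=\varepsilon\,\mathbf u(\mathbf G)^\top\mathbf v(\mathbf P)\in\mathbb O_{d+L}. \tag{3}$$

The value of $\mathbf v(\mathbf P)$ at $w=\infty$ means the vector of coefficients of $w^L$ in the symmetric coordinates and of $w^{L-1}$ in the skew ones.

### 2.2. Data Statistics

For a filter $\mathbf b$ of order at most $L$, put $\mathbf P_{\mathbf b}(z)=\mathbf b(z)\mathbf b(1/z)^\top$, and write $\mathbf P_r=\mathbf P_{\mathbf a_r}\in\mathbb H_L$. Let $c_r$ and $f_r$ be the autocovariance and the spectral density of $s_r$. The covariances $\mathbf R_{\mathbf x}[\tau]=\mathbb E\{\mathbf x[t]\mathbf x[t-\tau]^\top\}$ and the noise-free output spectrum are

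$$\mathbf R_{\mathbf x}=\sum_r\mathbf P_r*c_r+\mathbf R_{\mathbf n},\qquad \mathbf S(\omega)=\sum_rf_r(\omega)\mathbf P_r(e^{\mathrm i\omega}). \tag{4}$$

**Definition 1.** The sources are *$D$-diverse* on a finite set $\mathcal T$ of positive lags if the $|\mathcal T|\times RD$ matrix with entries

$$c_r[\tau-k]-c_r[\tau+k],\qquad \tau\in\mathcal T,\quad 1\le r\le R,\quad 1\le k\le D,$$

has full column rank. Equivalently, if $g_r\in\mathbb O_D$ and $\sum_rg_r*c_r$ vanishes on $\mathcal T$, then every $g_r$ is zero.

### 2.3. Generic Properties

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. To prove that a matrix with polynomial entries generically has full rank, one complex example suffices. For complex $\mathbf b$, we define $\mathbf P_{\mathbf b}$ without conjugation. We use three elementary facts.

**(F1)** The matrices $\mathbf P_{\mathbf b}$ span $\mathbb H_L$. Indeed, polarization at $z^{-k}\mathbf e_i$ and $\mathbf e_j$ gives $z^{-k}\mathbf e_i\mathbf e_j^\top+z^k\mathbf e_j\mathbf e_i^\top$. Hence the vectors $\mathbf v(\mathbf P_{\mathbf b})(w_0)$ span $\mathbb C^{M^2}$ for every $w_0\in\mathbb C\cup\{\infty\}$.

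**(F2)** Over $\mathbb C$, an off-diagonal entry $b_i(z)b_j(1/z)$ can be any Laurent polynomial of degree at most $L$. A diagonal entry can be any polynomial in $w$ of degree at most $L$. Both claims follow by factoring.

**(F3)** A generic filter $\mathbf a$ has coprime entries and $\mathbf a[L]\ne\mathbf0$. Hence an FIR filter $\mathbf b(z)$ parallel to $\mathbf a(z)$ is $\mathbf a$ times a scalar FIR filter. The scalar is constant if $\mathbf b$ has order at most $L$.

We also need the trisecant lemma, whose use in BSS is explained in [9].

**Lemma 1** ([15, Proposition 2.6]). *Let $X$ be an irreducible closed algebraic cone spanning $\mathbb C^N$. If $R\le N-\dim X$, then the span of $R$ generic points of $X$ meets $X$ only in the multiples of these points.*

## 3. Fewer than $M^2$ Sources: Covariance Subspace based Method

### 3.1. Link between Convolutive BSS and an Overdetermined System

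Define the linear map

$$\Phi_d:\mathbb G_d\to\mathbb O_{d+L}^R,\qquad \Phi_d(\mathbf G)=\big(\operatorname{tr}(\mathbf G\mathbf P_1),\dots,\operatorname{tr}(\mathbf G\mathbf P_R)\big).$$

The data are the covariances at the *observed lags* $\tau-k$, where $\tau\in\mathcal T$ and $|k|\le d$. We assume that $\mathbf R_{\mathbf n}$ vanishes at these lags. If $\min\mathcal T$ is large enough, this allows any noise of finite memory, whatever its spatial correlation.

By (4), if $\Phi_d(\mathbf G)=(g_1,\dots,g_R)$, then

$$\sum_{|k|\le d}\operatorname{tr}\big(\mathbf G[k]\mathbf R_{\mathbf x}[\tau-k]\big)=\sum_r(g_r*c_r)[\tau],\qquad\tau\in\mathcal T. \tag{5}$$

Let $\mathcal N$ be the space of all $\mathbf G\in\mathbb G_d$ for which the left side vanishes on $\mathcal T$. It is computable from the data, and (5) gives

$$\ker\Phi_d\subseteq\mathcal N,\quad\text{with equality if the sources are $(d+L)$-diverse on }\mathcal T. \tag{6}$$

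For $R\le M^2-1$, let $\gamma$ be the largest integer with $\gamma\le M$ and $\gamma(\gamma+1)/2\le M^2-R$. Set

$$\nu=\min\{M^2,\ 2\lceil M/\gamma\rceil^2\},\qquad d=(\nu-1)L+1,\qquad D=d+L=\nu L+1. \tag{7}$$

The following three propositions, proved in Appendix A, show that $\ker\Phi_d$ determines the channel.

**Proposition 1.** *If $R\le M^2-1$ and the channel is generic, then $\Phi_{d-1}$ and $\Phi_d$ are onto.*

**Proposition 2.** *If $\Phi_{d-1}$ and $\Phi_d$ are onto, then*

$$\{\mathbf P\in\mathbb H_L:\operatorname{tr}(\mathbf G\mathbf P)=0\ \text{ for all }\mathbf G\in\ker\Phi_d\}=\operatorname{span}_{\mathbb R}\{\mathbf P_1,\dots,\mathbf P_R\}.$$

To find the $\mathbf P_r$ within their span, we use the polarized $2\times2$ minors, as in [14]:

$$\mu_{ii'|jj'}(\mathbf X,\mathbf Y)=X_{ij}Y_{i'j'}+Y_{ij}X_{i'j'}-X_{ij'}Y_{i'j}-Y_{ij'}X_{i'j}. \tag{8}$$

Let $\mu(\mathbf X,\mathbf Y)$ be the array of all these Laurent polynomials. Note that $\mu(\mathbf P_{\mathbf b},\mathbf P_{\mathbf b})=0$.

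**Proposition 3.** *Let $R\le M^2-1$ and let the channel be generic.*

*(i) If $L\ge2$, the arrays $\mu(\mathbf P_r,\mathbf P_s)$, $r<s$, are linearly independent over $\mathbb R$.*

*(ii) If $L\ge1$, every $\mathbf P_{\mathbf b}$ in the span of $\mathbf P_1,\dots,\mathbf P_R$ is a multiple of some $\mathbf P_r$.*

### 3.2. Algebraic Framework

**Algorithm 1**

*Input:* $\mathbf R_{\mathbf x}$ at the observed lags. *Output:* the channel, up to equivalence.

1. Compute $\mathcal N$.
2. Compute a basis $\mathbf B_1,\dots,\mathbf B_R$ of $\{\mathbf P\in\mathbb H_L:\operatorname{tr}(\mathbf G\mathbf P)=0\text{ for all }\mathbf G\in\mathcal N\}$.
3. Solve $\sum_{j,k}U_{jk}\,\mu(\mathbf B_j,\mathbf B_k)=0$ for symmetric $\mathbf U\in\mathbb R^{R\times R}$. Draw two independent Gaussian elements $\mathbf U_1,\mathbf U_2$ of the solution space.
4. For each eigenvector $\mathbf y$ of $\mathbf U_1\mathbf U_2^{-1}$, form $\mathbf P=\sum_jy_j\mathbf B_j$. Return a nonzero filter $\mathbf b$ of order at most $L$ that solves the linear equations $b_i(z)P_{j1}(z)=b_j(z)P_{i1}(z)$ for all $i,j$.

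Step 3 and the eigenvalue problem follow [14]. The last equations are the cross-relations of [16].

### 3.3. Parameter Selection

If $R\le\binom M2$, then $\gamma=M$, $\nu=2$ and $D=2L+1$. Otherwise $\gamma<M$ and $M^2-R<(\gamma+1)(\gamma+2)/2\le3\gamma^2$. Since $\lceil M/\gamma\rceil\le2M/\gamma$, in both cases

$$\nu\le\frac{24M^2}{M^2-R}.$$

Thus $D=O(L)$ whenever $R/M^2$ stays away from one. The next result shows how to choose $\mathcal T$.

**Proposition 4.**

*(i) Suppose that there is no nontrivial relation $\sum_rq_r(\cos\omega)f_r(\omega)=0$ with polynomials $q_r$ of degree less than $D$. Then the sources are $D$-diverse on some set of $RD$ lags.*

*(ii) Autoregressive (AR) sources of exact orders $p_r\ge D$, no two of which share a pole, are $D$-diverse on any $\sum_rp_r$ consecutive positive lags.*

*(iii) Generic autocovariances are $D$-diverse on any given $RD$ consecutive positive lags.*

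*Proof.* Let $g_r\in\mathbb O_D$ and $y_r=g_r*c_r$. Each $y_r$ is an odd sequence with Fourier transform $g_rf_r$.

(i) If $\sum_ry_r$ vanishes at all positive lags, then $\sum_r(g_r/\varepsilon)f_r=0$, so all $g_r$ vanish. The matrix of Definition 1, taken over all positive lags, therefore has $RD$ independent rows.

(ii) Let $\alpha_r$ be the AR polynomial of $s_r$. The Yule–Walker equations give $(\alpha_r*c_r)[\tau]=0$ for $\tau\ge1$. Hence $(\alpha_r*y_r)[\tau]=0$ for $\tau>D$. Since $p_r\ge D$, the sequence $(y_r[\tau])_{\tau\ge1}$ obeys this recursion of order $p_r$.

The sum $\sum_r y_r$ obeys the product recursion, whose extreme coefficients are nonzero. If the sum vanishes at $\sum_rp_r$ consecutive positive lags, it vanishes at all positive lags. The solution spaces of pairwise coprime recursions are independent. So each $y_r$ is zero, and so is each $g_r$.

(iii) The determinant is a polynomial in the autocovariances. It is nonzero by (ii) with $p_r=D$. □

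### 3.4. Performance Analysis

#### 3.4.1. Computational Complexity

The linear systems in Steps 1–4 have $O(M^2D)$, $O(M^2L)$, $O(R^2)$ and $O(ML)$ unknowns, respectively, and polynomially many equations. The eigenvalue problem has size $R$. Since $D\le M^2L+1$, the number of arithmetic operations is polynomial in $M$, $L$ and $|\mathcal T|$.

#### 3.4.2. Identifiability Analysis

**Theorem 1.** *Let $M\ge2$, $L\ge1$ and $R\le M^2-1$, and take $d$ and $D$ from (7). For a generic channel, the following holds for all sources that are $D$-diverse on $\mathcal T$. Noise covariances are assumed to vanish at the observed lags.*

*(i) Suppose that another model (1), with at most $R$ sources and order at most $L$, has the same covariances at the observed lags. Then it has exactly $R$ sources and an equivalent channel. No diversity is assumed of its sources.*

*(ii) If $L\ge2$, Algorithm 1 returns an equivalent channel with probability one.*

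*(iii) Once the gains are fixed, $\mathbf S$ determines all the source spectra.*

*Proof.* See Appendix A. □

## 4. Limits of Second-Order Identification

### 4.1. Number of Sources

The next result shows that, from $M^2$ sources on, identification fails even when all lags are known and there is no noise.

**Theorem 2.** *Let $M\ge2$ and $L\ge1$, and let the channel be generic. Assume one of the following.*

*(a) $R>M^2$, and the spectra $f_r$ are bounded above and bounded away from zero.*

*(b) $R=M^2$, and $(f_1,\dots,f_R)$ belongs to a certain open dense subset of the positive $C^1$ spectra. This subset depends on the channel.*

*Then every neighborhood of the channel contains a continuum of inequivalent channels of order $L$ that produce the same $\mathbf S$ from $R$ sources with suitable positive spectra.*

*Proof.* See Appendix B. □

With Gaussian sources, these alternative models give the observations the same probability law.

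### 4.2. Diversity of the Spectra

Distinct spectra suffice for irreducible channels [5]. They do not suffice in the underdetermined case.

**Proposition 5.** *Let $2M\le R\le M^2-1$, and fix AR sources of order at most $L/3$. Then $\mathbf S$ does not determine a generic channel up to equivalence, even if the source spectra are known.*

*Proof.* Let $p=\lfloor L/3\rfloor$. Each $\varphi_r=1/f_r$ is a polynomial in $w$ of degree at most $p$. Perturb $\mathbf a_r$ in the direction $z^{-p}\varphi_r\mathbf b_r$, where $\mathbf b_r$ has order at most $L-2p$. The derivative of $\mathbf S$ is

$$\sum_r\big(z^{-p}\mathbf b_r(z)\mathbf a_r(1/z)^\top+z^p\mathbf a_r(z)\mathbf b_r(1/z)^\top\big)\in\mathbb H_{L-p}.$$

The space of these directions has dimension

$$RM(L-2p+1)\ge2M^2(L-2p+1)>M^2(L-p+1)\ge\dim\mathbb H_{L-p}.$$

So the differential of the polynomial map from channels to $\mathbf S$ is nowhere injective. By the constant rank theorem, the fiber through a generic channel has positive dimension. By Proposition 1, the $\mathbf P_r$ are independent at almost every frequency, so the only gains that preserve $\mathbf S$ are $\pm1$. The fiber therefore contains inequivalent channels. □

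For $2M\le R\le\binom M2$, AR order $2L+1$ without common poles is thus sufficient, while order at most $L/3$ is not.

## 5. Extension to Higher-Order Statistics

Let $K\ge2$, and let the sources be independent with absolutely summable cumulants of order $K$. Put

$$\mathbb T=\{\mathbf z\in\mathbb C^K:z_1\cdots z_K=1\},\qquad \mathbf t_{\mathbf b}(\mathbf z)=\mathbf b(z_1)\otimes\cdots\otimes\mathbf b(z_K).$$

On the part of $\mathbb T$ where all $|z_i|=1$, the noise-free output has the cumulant spectrum $\mathbf S_K=\sum_rF_r\,\mathbf t_{\mathbf a_r}$, where $F_r$ is the polyspectrum of $s_r$. Independent Gaussian noise does not change $\mathbf S_K$ when $K\ge3$.

**Theorem 3.** *Let $M\ge2$ and $2\le K\le L+1$, and let the channel be generic. Assume that $F_1,\dots,F_R$ satisfy no nontrivial linear relation with Laurent polynomial coefficients. Consider another FIR model with at most $R$ independent sources and the same $\mathbf S_K$.*

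*(i) If $R\le M^K-1$ and the other model has order at most $L$, then the two channels are equivalent.*

*(ii) If $R\le M^K-K(M-1)-1$, then whatever the order of the other model, its filters are the $\mathbf a_r$ up to permutation and scalar FIR filters.*

*Proof.* See Appendix C. □

The sources need not be linear processes. One example satisfying the hypothesis is given by i.i.d. sequences with nonzero $K$-th cumulants, filtered by $\exp(\beta_rz^{-1})$ with distinct real $\beta_r$. Then $F_r\propto\exp(\beta_r\sum_iz_i^{-1})$, and these functions have distinct exponential growth rates on $\mathbb T$. For $K=4$ and $L\ge3$, the theorem allows 15 sources with two sensors.

## 6. Conclusions

For generic FIR channels and sufficiently diverse stationary sources, the SO statistics of $M$ sensors identify up to $M^2-1$ sources, and generically no more. For $L\ge2$, linear algebra attains this limit.

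Several questions remain open. For $L=1$, we proved uniqueness but no guarantee for Step 3 of the algorithm. We do not claim that the number of lags is minimal, or that $M^K-1$ is sharp for $K\ge3$. The conditioning and finite-sample behavior of the method have not been analyzed.

## Appendix A. Proof of Theorem 1

The proof has four stages. The first three establish Propositions 1–3, and the last one combines them. We begin with a lemma that is also used in the other appendices.

**Lemma 2.** *Let $\phi:\mathbb C^m\to\mathbb C^n$ be a homogeneous polynomial map of degree $K$ whose image spans $\mathbb C^n$.*

*(i) Suppose that $\phi^{-1}(\mathbf0)$ has codimension at least two, and that $n=2$ or $n>K+1$. Then the $(n-1)$-tuples with linearly dependent images form a set of codimension at least two.*

*(ii) The $(n+1)$-tuples whose images do not span $\mathbb C^n$ form a set of codimension at least two.*

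*Proof.* The polynomial $\Delta=\det[\phi(\mathbf b_1),\dots,\phi(\mathbf b_n)]$ is nonzero and alternating, and has degree $K$ in each argument.

(i) Suppose that the set contains a hypersurface $\{h=0\}$ with $h$ irreducible. Then $h$ divides $\Delta$. Let $h$ involve exactly $q\le n-1$ of the arguments.

If $q=1$, say $h=h(\mathbf b_1)$, then $\Delta$ vanishes for all $\mathbf b_2,\dots,\mathbf b_n$ whenever $h(\mathbf b_1)=0$. Since the image of $\phi$ spans, $\phi$ vanishes on a hypersurface. This contradicts the hypothesis.

If $q\ge2$, then $n\geq3$, so $n>K+1$. By alternation, $\Delta$ is divisible by a copy of $h$ on every $q$-subset of its arguments. These copies are distinct irreducible factors, and $\binom{n-1}{q-1}\ge n-1>K$ of them involve $\mathbf b_1$. This contradicts the degree of $\Delta$.

(ii) The equation of an irreducible hypersurface in this set would divide all $n+1$ maximal minors. Each argument is absent from one of these nonzero minors, so the equation would be constant. □

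### A.1. Proof of Proposition 1

It suffices to construct one channel for which $\Phi_e$ is onto for all $e\ge(\nu-1)L$.

Split the sensors into $\gamma$ nonempty groups of size at most $\lceil M/\gamma\rceil$. A *block* is an unordered pair $\{I,J\}$ of groups, possibly equal. It selects those coordinates of $\mathbf u$ and $\mathbf v$ that have one index in $I$ and the other in $J$. Their number $n$ is $|I|^2$ if $I=J$ and $2|I||J|$ otherwise. In particular, $n\le\nu$ and $n\ne3$.

Assign to each block $n-1$ generic filters supported on the sensors $I\cup J$. This gives $M^2-\gamma(\gamma+1)/2\ge R$ filters. Deleting filters preserves surjectivity, so we may keep them all.

*Full rank within a block.* Fix a block with $n\ge2$. Let $\mathbf V_0(w)$ be the $n\times(n-1)$ matrix formed by its coordinates of the vectors $\mathbf v(\mathbf P_r)$ of its filters.

For $w_0\in\mathbb C\cup\{\infty\}$, each column of $\mathbf V_0(w_0)$ is the value of a quadratic map $\phi$ at one filter. The image of $\phi$ spans by (F1). The block contains both coordinates of some off-diagonal position $(i,j)$. If $\phi(\mathbf b)=0$, there are two cases.

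- If $w_0=z_0+1/z_0$ is finite, then $b_i(z)b_j(1/z)$ vanishes at $z_0$ and $1/z_0$, with a double zero when these coincide.
- If $w_0=\infty$, then $b_i[0]b_j[L]=b_i[L]b_j[0]=0$.

Distributing the two zeros between the two factors shows that $\mathbf b$ lies in a finite union of subspaces of codimension two. By Lemma 2(i), for each $w_0$ the matrix $\mathbf V_0(w_0)$ loses rank only on a set of filters of codimension at least two. Since $w_0$ ranges over a curve, generic filters give rank $n-1$ at every $w_0$, including $\infty$.

*Surjectivity within a block.* We use a degree count in the manner of [17]. Let $k$ be the number of skew coordinates in the block, and put $\kappa=(n-1)L-k+1$. Let $\mathbf m(w)$ be the vector of signed maximal minors of $\mathbf V_0$.

The entries of $\mathbf m$ have degree at most $\kappa-1$ in symmetric positions and at most $\kappa$ in skew positions. Full rank at $\infty$ means that one of these bounds is attained. Full rank at finite points means that the entries are coprime.

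The polynomial left null vectors of $\mathbf V_0$ are therefore the multiples $q(w)\mathbf m$ with $q$ a polynomial. By (2), such a vector corresponds to an element of $\mathbb G_e$ exactly when $\deg q\le e-\kappa$.

The elements of $\mathbb G_e$ supported on the block form a space of dimension $ne+k$. Since $e\ge(n-1)L\ge\kappa-1$, the map from this space to the block's own $n-1$ outputs has rank

$$ne+k-(e-\kappa+1)=(n-1)(e+L).$$

Hence it is onto.

*Assembling the blocks.* An off-diagonal block of $\mathbf G$ affects only the outputs of its own filters. A diagonal block does not affect the outputs belonging to other diagonal blocks. We can therefore match any target by choosing the diagonal blocks first and the off-diagonal blocks afterwards. □

### A.2. Proof of Proposition 2

The inclusion $\supseteq$ is clear. Let $\mathbf P$ belong to the left side. Then there is a linear map $\Lambda:\mathbb O_D^R\to\mathbb O_D$ with

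$$\operatorname{tr}(\mathbf G\mathbf P)=\Lambda(\Phi_d\mathbf G)\qquad\text{for all }\mathbf G\in\mathbb G_d.$$

Every $\mathbf g\in\mathbb O_{D-1}^R$ equals $\Phi_{d-1}\mathbf G$ for some $\mathbf G\in\mathbb G_{d-1}$. Since $w\mathbf G\in\mathbb G_d$, we get $\Lambda(w\mathbf g)=w\Lambda(\mathbf g)$. Hence

$$\Lambda(w^j\varepsilon\mathbf e_r)=w^j\Lambda(\varepsilon\mathbf e_r),\qquad0\le j\le D-1.$$

For $j=D-1$, the right side lies in $\mathbb O_D$ only if $\Lambda(\varepsilon\mathbf e_r)=\lambda_r\varepsilon$ for a constant $\lambda_r$. Thus $\operatorname{tr}\big(\mathbf G(\mathbf P-\sum_r\lambda_r\mathbf P_r)\big)=0$ for all $\mathbf G\in\mathbb G_d$. Taking constant vectors $\mathbf u(\mathbf G)$ in (3) gives $\mathbf P=\sum_r\lambda_r\mathbf P_r$. □

### A.3. Proof of Proposition 3

*Part (ii).* The closure of the set of complex matrices $\mathbf P_{\mathbf b}$ is an irreducible cone of dimension at most $M(L+1)$. By (F1), its span has dimension $M^2L+M(M+1)/2$. Its codimension is therefore at least

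$$M(M-1)\left(L+\tfrac12\right)\ge\tfrac32M(M-1)\ge M^2-1,$$

and Lemma 1 applies.

*Part (i).* By zero padding, one complex example with $L=2$ and $R=M^2-1$ suffices. We choose sparse filters so that the system becomes triangular. This strategy is used for constant matrices in [18].

Regard the sensors as the vertices of a complete graph. Place three generic filters on each edge containing vertex 1, and two on every other edge. Each filter is supported on the endpoints of its edge. The total is $2\binom M2+M-1=M^2-1$.

Suppose that $\sum_{r<s}W_{rs}\,\mu(\mathbf P_r,\mathbf P_s)=0$. Let $E(r,s)$ be the union of the edges of $r$ and $s$. The entry (8) vanishes on this pair unless $\{i,i',j,j'\}\subseteq E(r,s)$.

We treat vertex sets $E$ in order of decreasing size. It is enough to show that the entries with index set exactly $E$ force $W_{rs}=0$ for the pairs with $E(r,s)=E$, when the weights of larger sets vanish. For each $E$, this is a full-rank condition on a polynomial matrix. We may therefore verify it with a different choice of filters for each $E$.

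*Case $|E|=4$.* Write $E=\{o,i,j,k\}$, with $o=1$ if $1\in E$. By (F2), we can make the following choices.

- On each of the edges $oi$, $oj$, $ok$, the corresponding entries of the $\mathbf P_r$ are $z^m$, with distinct $m\in\{-2,0,2\}$.
- On each of the oriented edges $jk$, $ki$, $ij$, the corresponding entries are $z^e$, with $e\in\{1,2\}$.

Let $W^i_{me}$ be the weights pairing $oi$ with $jk$, and define $W^j_{me}$ and $W^k_{me}$ cyclically. The entry $\mu_{oj|ik}$ gives

$$\sum_{m,e}W^i_{me}z^{m+e}=\sum_{m,e}W^k_{me}z^{m-e}.$$

Two more equations follow by cycling $i,j,k$. The six possible values of $m+e$ are distinct. If some weight were nonzero, take one with the largest $m+e$ among the three families. Its term on a left side has no match on the right side, where all exponents with nonzero weight are smaller. So all these weights vanish.

*Case $|E|=3$.* Orient the triangle as $i\to j\to k\to i$. In each filter, multiply the component at the tail of its edge by $t^{-1}$ and the component at the head by $t$. The off-diagonal entries of the $\mathbf P_r$ are unchanged. After multiplication by $t^2$, the equation given by $\mu_{ij|ik}$ tends, as $t\to0$, to

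$$\sum_{r\text{ on }ij}\ \sum_{s\text{ on }jk}W_{rs}(\mathbf P_r)_{ii}(\mathbf P_s)_{jk}=0. \tag{9}$$

The three cyclic versions of (9) involve disjoint sets of weights and together cover all of them. If each generically has only the zero solution, then for generic filters the full system has only the zero solution for small $t\ne0$.

By (F2), choose distinct values $(\mathbf P_r)_{ii}\in\{1,w,w^2\}$ and distinct values $(\mathbf P_s)_{jk}\in\{1,\ w^2+\varepsilon,\ \varepsilon w\}$. Then (9) reads

$$q_1+q_2(w^2+\varepsilon)+q_3\,\varepsilon w=0,$$

where the $q_s(w)$ have degree at most two and their coefficients are the weights. Separating the even and odd parts gives $q_2=-wq_3$ and $q_1=w^3q_3$. Hence all three polynomials vanish.

*Case $|E|=2$.* At most three filters lie on $E=\{i,j\}$. We have $\mu_{ij|ij}(\mathbf P_r,\mathbf P_s)=\beta_{rs}(z)\beta_{rs}(1/z)$, where $\beta_{rs}$ is the $2\times2$ determinant of the two filters. The filters $(1,0)$, $(0,1)$ and $(1+z^{-1},1+z^{-2})$ give the independent polynomials $1$, $w^2$ and $w+2$. □

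### A.4. Completion of the Proof

Take a channel satisfying Propositions 1 and 3 and (F3). By (6), $\mathcal N=\ker\Phi_d$.

(i) Let the other model have $R'\le R$ filters $\mathbf b_j$ and the associated map $\Phi'_d$. The inclusion in (6) holds for every model, so $\ker\Phi'_d\subseteq\ker\Phi_d$. Therefore

$$R'D\ge\operatorname{rank}\Phi'_d\ge\operatorname{rank}\Phi_d=RD.$$

It follows that $R'=R$, that the two kernels coincide, and that $\Phi'_d$ is onto. In particular, the $\mathbf P_{\mathbf b_j}$ are linearly independent. By Proposition 2, they lie in the span of the $\mathbf P_r$. By Proposition 3(ii), they are nonzero multiples of distinct $\mathbf P_r$. By (F3), the channels are equivalent.

(ii) Proposition 2 gives $\mathbf B_j=\sum_rC_{jr}\mathbf P_r$ with $\mathbf C$ invertible. By Proposition 3(i), $\mathbf U$ solves Step 3 exactly when $\mathbf C^\top\mathbf U\mathbf C$ is diagonal. With probability one, $\mathbf U_1\mathbf U_2^{-1}$ therefore exists and has simple eigenvalues, and its eigenvectors are the columns of $\mathbf C^{-\top}$. Step 4 obtains a nonzero multiple of each $\mathbf P_r$, and then a nonzero multiple of $\mathbf a_r$ by (F3).

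(iii) Choose $\mathbf G_r$ with $\Phi_d\mathbf G_r=\varepsilon\mathbf e_r$. Then $f_r=\operatorname{tr}(\mathbf G_r\mathbf S)/\varepsilon$ almost everywhere. □

## Appendix B. Proof of Theorem 2

Let $n=M^2$ and $\mathbf V(w)=[\mathbf v(\mathbf P_1),\dots,\mathbf v(\mathbf P_R)]$. The spectra are even, so we regard $\mathbf f=(f_1,\dots,f_R)^\top$ as a function of $w=2\cos\omega\in[-2,2]$. Tildes refer to a nearby model. By (2), it has the same output spectrum if

$$\tilde{\mathbf V}(\tilde{\mathbf f}-\mathbf f)=\mathbf h,\qquad\text{where }\mathbf h=(\mathbf V-\tilde{\mathbf V})\mathbf f. \tag{10}$$

Near the given channel, the equivalence classes have dimension $R$. It therefore suffices to solve (10) on a manifold of channels of dimension greater than $R$ through the given one, with $\tilde{\mathbf f}\to\mathbf f$ uniformly as the channel approaches it. Uniform convergence keeps $\tilde{\mathbf f}$ positive.

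*Case (a).* By (F1) and Lemma 2(ii), for each $w_0$ the matrix $\mathbf V(w_0)$ loses row rank only on a set of channels of codimension at least two. A generic channel thus has full row rank on all of $[-2,2]$. By compactness, the pseudo-inverse $\tilde{\mathbf V}^\#$ is uniformly bounded for all nearby channels. Take $\tilde{\mathbf f}=\mathbf f+\tilde{\mathbf V}^\#\mathbf h$.

*Case (b).* Now $\delta=\det\mathbf V$ has degree at most $\kappa_0=nL-\binom M2$, and it may vanish on $[-2,2]$. We proceed in three steps.

*Step 1: every complex polynomial of degree at most $\kappa_0$ occurs as $\delta$.* Take one complex filter supported on each single sensor and two supported on each pair of sensors. Then $\mathbf V$ is block triangular.

By (F2), each single sensor contributes an arbitrary factor of degree at most $L$. On a pair, choose the two off-diagonal entries to be $p(w)$ and $\varepsilon q(w)$. The pair then contributes $pq$, an arbitrary factor of degree at most $2L-1$. These degrees add up to $\kappa_0$.

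The map from channels to $\delta$ therefore generically has a surjective differential. Moreover, for a generic channel the zeros of $\delta$ are simple and different from $\pm2$. Let $w_1,\dots,w_J$ be the zeros in $(-2,2)$, so that $J\le nL$.

Write $\operatorname{adj}\mathbf V(w_j)=\boldsymbol\rho_j\boldsymbol\ell_j^\top$, and denote a variation of the channel by a dot. The functionals $\dot\delta(w_j)=\boldsymbol\ell_j^\top\dot{\mathbf V}(w_j)\boldsymbol\rho_j$ are linearly independent. Hence the functionals

$$\boldsymbol\ell_j^\top\dot{\mathbf V}(w_j)\,\mathbf f(w_j),\qquad j=1,\dots,J, \tag{11}$$

are independent whenever $(\mathbf f(w_1),\dots,\mathbf f(w_J))$ avoids a proper algebraic set. This defines the open dense set of spectra in the theorem.

*Step 2: the manifold of channels.* For nearby channels, the zeros $\tilde w_j$ and the left null vectors $\tilde{\boldsymbol\ell}_j$ can be chosen smoothly. Impose the $J$ equations

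$$\tilde{\boldsymbol\ell}_j^\top\mathbf h(\tilde w_j)=0. \tag{12}$$

They are $C^1$ and hold at the given channel. Their differentials there are the negatives of (11). By the implicit function theorem, they define a manifold of dimension $nM(L+1)-J>n$.

*Step 3: the spectra.* On this manifold, put

$$\tilde{\mathbf f}-\mathbf f=(\operatorname{adj}\tilde{\mathbf V})\,\mathbf h\big/\tilde\delta .$$

By (12), the numerator vanishes at each $\tilde w_j$. On a small fixed interval around $w_j$, its derivative tends uniformly to zero, while $|\tilde\delta(w)|\ge c\,|w-\tilde w_j|$ for a fixed $c>0$. So the quotient extends continuously and tends uniformly to zero there, by the mean value theorem.

Outside these intervals, $\tilde\delta$ stays away from zero and $\mathbf h\to\mathbf0$ uniformly. This gives the required solution of (10). □

## Appendix C. Proof of Theorem 3

Since $L+1\ge K$, the values of a filter at $K$ distinct points can be prescribed arbitrarily. Hence generic vectors $\mathbf t_{\mathbf a_r}$ are linearly independent over the field of rational functions on $\mathbb T$.

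Let $\mathbf b_j$ be the filters of the other model. A vector of Laurent polynomials that annihilates all $\mathbf t_{\mathbf b_j}$ annihilates $\mathbf S_K$. By the hypothesis on the $F_r$, it then annihilates all $\mathbf t_{\mathbf a_r}$. So the span of the $\mathbf t_{\mathbf b_j}$ contains that of the $\mathbf t_{\mathbf a_r}$.

Comparing dimensions, the two spans coincide, and there are exactly $R$ independent vectors $\mathbf t_{\mathbf b_j}$. Each $\mathbf b=\mathbf b_j$ thus satisfies

$$\mathbf t_{\mathbf b}=\sum_r\lambda_r(\mathbf z)\,\mathbf t_{\mathbf a_r} \tag{13}$$

with rational functions $\lambda_r$. By (F3), both parts follow once we show that only one $\lambda_r$ is nonzero.

*Part (ii).* The rank-one tensors form a cone of dimension $K(M-1)+1$ that spans $\mathbb C^{M^K}$. Lemma 1, applied at a generic $\mathbf z$, gives $\lambda_r\lambda_s=0$ for $r\ne s$.

*Part (i).* For $K=2$, this follows from Theorem 1 and Proposition 4(i). Let $K\ge3$. We first show that the $\lambda_r$ are constant. By Cramer's rule, they are regular wherever the $\mathbf t_{\mathbf a_r}(\mathbf z)$ are independent.

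*No poles off the diagonals.* Fix $\mathbf z$ with distinct coordinates. The map $\mathbf a\mapsto\mathbf t_{\mathbf a}(\mathbf z)$ vanishes only in codimension $M\ge2$, and $M^K>K+1$. By Lemma 2(i), the channels giving dependent vectors at $\mathbf z$ have codimension at least two.

A dimension count on pairs (channel, $\mathbf z$) shows that, for a generic channel, the points $\mathbf z$ with distinct coordinates and dependent vectors have codimension at least two in $\mathbb T$. The poles of a rational function form hypersurfaces. So the only possible poles are the irreducible hypersurfaces $z_i=z_j$.

*No poles on the diagonals.* Let $\sigma$ swap the first two tensor factors. Apply to (13) the linear map

$$\mathbf t\mapsto\mathbf t+\sigma\mathbf t+\frac{\mathbf t-\sigma\mathbf t}{z_1-z_2}.$$

For every filter $\mathbf a$, the image of $\mathbf t_{\mathbf a}$ is regular on $\mathbb T$. Fix a point with $z_1=z_2$ and with $z_2,\dots,z_K$ distinct. There the image equals

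$$(2\,\mathbf a\otimes\mathbf a+\mathbf a'\otimes\mathbf a-\mathbf a\otimes\mathbf a')(z_1)\otimes\mathbf a(z_3)\otimes\cdots\otimes\mathbf a(z_K).$$

By Hermite interpolation, these values span $\mathbb C^{M^K}$. They are therefore independent for generic $\mathbf a_1,\dots,\mathbf a_R$, and the $\lambda_r$ are regular at this point. So $z_1=z_2$ is not a pole. The same holds for the other diagonals, and the $\lambda_r$ are Laurent polynomials.

*No growth at infinity.* Move along $(\theta z_1,z_2/\theta,z_3,\dots,z_K)$ for a generic $\mathbf z$. As $\theta\to0$,

$$(\theta z_1)^L\,\mathbf t_{\mathbf a}\to\mathbf a[L]\otimes\mathbf a[0]\otimes\mathbf a(z_3)\otimes\cdots\otimes\mathbf a(z_K).$$

By interpolation, these limits are independent for a generic channel. Hence each $\lambda_r$ stays bounded as $\theta\to0$, and likewise as $\theta\to\infty$. Being a Laurent polynomial in $\theta$, it does not depend on $\theta$. Such motions, taken over all pairs of coordinates, generate $\mathbb T$. So the $\lambda_r$ are constant.

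*Conclusion.* The closure of $\{\mathbf t_{\mathbf a}\}$ is an irreducible cone of dimension at most $M(L+1)$. Each scalar coefficient of $\mathbf t_{\mathbf a}$ is the sum of all time shifts of a monomial $a_{i_1}[\ell_1]\cdots a_{i_K}[\ell_K]$. Distinct monomials with smallest lag zero give linearly independent sums.

There are $M^K$ such monomials with lags $0,1,\dots,K-1$. There are $M(L+1)$ further ones of the form $a_1[0]^{K-1}a_j[\ell]$. The cone therefore spans a space of dimension at least $M^K+M(L+1)$. Lemma 1 now shows that only one $\lambda_r$ in (13) is nonzero. □

## References

[1] T. T. Le, K. Abed-Meraim, P. Ravier, O. Buttelli, and A. Holobar, "Tensor decomposition meets blind source separation," *Signal Process.*, 2024.

[2] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Process.*, vol. 43, no. 2, pp. 516–525, 1995.

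[3] K. Abed-Meraim, P. Loubaton, and E. Moulines, "A subspace algorithm for certain blind identification problems," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, pp. 499–511, 1997.

[4] A. Gorokhov and P. Loubaton, "Subspace-based techniques for blind separation of convolutive mixtures with temporally correlated sources," *IEEE Trans. Circuits Syst. I*, vol. 44, no. 9, pp. 813–820, 1997.

[5] Y. Hua and J. K. Tugnait, "Blind identifiability of FIR-MIMO systems with colored input using second order statistics," *IEEE Signal Process. Lett.*, vol. 7, no. 12, pp. 348–350, 2000.

[6] Y. Hua, S. An, and Y. Xiang, "Blind identification of FIR MIMO channels by decorrelating subchannels," *IEEE Trans. Signal Process.*, vol. 51, no. 5, pp. 1143–1155, 2003.

[7] U. A. Lindgren and H. Broman, "Source separation using a criterion based on second-order statistics," *IEEE Trans. Signal Process.*, vol. 46, no. 7, pp. 1837–1850, 1998.

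[8] L. De Lathauwer and J. Castaing, "Blind identification of underdetermined mixtures by simultaneous matrix diagonalization," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 1096–1105, 2008.

[9] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," *IEEE J. Sel. Top. Signal Process.*, vol. 10, no. 4, pp. 701–711, 2016.

[10] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[11] D. Nion, K. N. Mokios, N. D. Sidiropoulos, and A. Potamianos, "Batch and adaptive PARAFAC-based blind separation of convolutive speech mixtures," *IEEE Trans. Audio Speech Lang. Process.*, vol. 18, no. 6, pp. 1193–1207, 2010.

[12] K.-K. Lee, W.-K. Ma, X. Fu, T.-H. Chan, and C.-Y. Chi, "A Khatri–Rao subspace approach to blind identification of mixtures of quasi-stationary sources," *Signal Process.*, vol. 93, pp. 3515–3527, 2013.

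[13] Y. Yu and A. P. Petropulu, "PARAFAC-based blind estimation of possibly underdetermined convolutive MIMO systems," *IEEE Trans. Signal Process.*, vol. 56, no. 1, pp. 111–124, 2008.

[14] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 3, pp. 642–666, 2006.

[15] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, no. 1, pp. 151–178, 2002.

[16] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[17] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, no. 3, pp. 493–520, 1975.

[18] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.
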